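\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Beating the Some-Pairs Bound\\ for Arbitrary Predicates on Short Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\maketitle

\begin{abstract}
A some-pairs problem asks for the value of a function on $m$ fixed pairs drawn from two sets of $n$ inputs. Ullman and Ullman showed that mapping schemas with reducer size $q$ have worst-case replication rate $\min\{m/n,n/q\}$, up to a logarithmic factor. We show that three rounds of MapReduce can do polynomially better if reducers may receive sums of inputs. No structure is required of the set of pairs, and the function may be any predicate on sufficiently short bit strings. As in the original model, the pairs are known in advance and local computation is free.

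For a function of degree $d$ in one argument, we obtain replication rate $O(d^2q^{\varepsilon}\sqrt m/q)$, plus $O(1)$ field elements per output, once $n$ exceeds a power of $q$ that depends on $\varepsilon$. Every predicate on $L$-bit inputs has $d\le L$. A smaller polynomial saving holds at $m=\Theta(n^2/q)$ for every $q=n^\gamma$ with $0<\gamma<1$. There, if $L$ is at most a small power of $n$, any predicate can be evaluated with $O(\log L)$ bits of communication per pair, where mapping schemas need $\Omega(L/\log n)$ in the worst case. The matches can be counted, in a constant number of rounds, with polynomially less than one bit per pair.
\end{abstract}

\section{Introduction}
\label{intro-sect}

Afrati, Das Sarma, Salihoglu, and Ullman \cite{ADSU} measure a MapReduce algorithm by its {\em reducer size}, which limits what one reducer may receive, and its {\em replication rate}, the communication per input. Ullman and Ullman \cite{UU} applied this measure to {\em some-pairs problems}, a class that models similarity joins and theta-joins \cite{OR}. There are two sets of inputs, $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$, and a bipartite {\em connection graph} with $m$ edges. Each edge calls for one output, a function of its two endpoints. A {\em mapping schema} gives each reducer at most $q$ inputs from each set, so that the endpoints of every edge meet somewhere.

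Three algorithms in \cite{UU} work for every graph. Algorithm~A brings all $n^2$ pairs together and has replication rate $\lceil n/q\rceil$. Algorithm~B serves each edge separately and has rate $m/n$. The recursive Algorithm~C has rate $O(\sqrt{m/q})$. The main theorem of \cite{UU} implies that, on a worst-case graph, every mapping schema has rate
\begin{equation}
\label{uu-eq}
r=\Omega\left(\frac{\min\{m/n,\;n/q\}}{\log n}\right).
\end{equation}
Extra rounds alone do not evade this bound. If each output is computed where its two inputs meet, then the reducers of all the rounds together form a mapping schema.

The question behind (\ref{uu-eq}) is whether a general-purpose algorithm can beat both A and B. One might expect that doing so requires either a special graph or a special function, such as an inner product. We shall see that, over a range of densities and for short enough inputs, it requires neither.

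\subsection{Coded Algorithms}
\label{model-subsect}

We assume $2\le q\le n$ throughout, and write $[N]$ for $\{1,\dots,N\}$.

\begin{definition}
Let $d\ge1$, and let $\F$ be a field with at least $3d$ elements. In a some-pairs problem of {\em degree} $d$, each $x_i$ lies in $\F^L$ and each $y_j$ is an arbitrary object. The output for edge $(i,j)$ is $f_{ij}(x_i,y_j)\in\F$, where $f_{ij}(x,y)$ is, for each fixed $y$, a polynomial in $x$ of total degree at most $d$.
\end{definition}

\begin{example}
\label{predicate-ex}
Squared Euclidean distance has degree 2, whatever the length $L$. An {\em arbitrary} predicate $P$ on pairs of $L$-bit strings gives a problem of degree $L$, because it agrees on bit strings with
$$
f(x,y)=\sum_{v\in\{0,1\}^L}P(v,y)\prod_{c:\,v(c)=1}x(c)\prod_{c:\,v(c)=0}\bigl(1-x(c)\bigr).
$$
\end{example}

A {\em record} is either a member of $Y$ or a sum of members of $X$, possibly with a single term. A {\em symbol} is one element of $\F$. In a {\em coded algorithm} with reducer size $q$, each reducer receives either at most $q$ records of each of the two kinds, or at most $q$ symbols. Everything it receives is an original input or was emitted by a reducer of an earlier round. The replication rate $r$ is the number of records received by all reducers in all rounds, divided by $2n$. Thus we pay for forming the sums, and a record sent to several reducers is paid for several times. We report the number of symbols separately.

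As in \cite{UU}, the graph and the functions are fixed in advance, and the routing and the reducers' programs may depend on them. There is no limit on what a reducer computes or on how much it emits. Evaluating the polynomial of Example~\ref{predicate-ex} can take time exponential in $L$. When $P$ is a Boolean formula with $d$ leaves, one can instead arithmetize the formula, which gives degree at most $d$ and $O(d)$ field operations per evaluation.

\subsection{Summary of Results}

We give two bounds. Both hold for every connection graph and every problem of degree $d$, and both use three rounds and $O(m)$ symbols. Theorem~\ref{swap-th} gives
$$
r=O\left(\frac{d^3}{\min\{q,n/q\}^{1/130}}\Bigl(\frac mn+\frac nq\Bigr)\right).
$$
For instance, if $q=\sqrt n$ and $m=n^{3/2}$, then Algorithms A and B both have rate $\sqrt n$, while ours is $O(d^3n^{1/2-1/260})$.

The saving is much larger when $n$ is large compared with $q$. By Theorem~\ref{main-th}, for every $\varepsilon>0$ there is a (very large) constant $C$ such that, when $n\ge q^{C+1}$,
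$$
r=O\left(d^2q^{\varepsilon}\,\frac{\sqrt m}{q}\right).
$$
For $d=q^{o(1)}$, this is the bound for Algorithm~C divided by almost $\sqrt q$. It then beats both A and B by a power of $q$ whenever the density $m/n^2$ lies between $q^{-2+3\varepsilon}$ and $q^{-3\varepsilon}$.

Section~\ref{join-sect} treats arbitrary predicates, with all memory and communication counted in bits. Section~\ref{lower-sect} shows that algorithms of our kind cannot do without some bound on the degree.

\subsection{Earlier Work}

Later studies of the allocation of whole inputs include \cite{BR} for similarity joins and \cite{MNE} for functions of several inputs. Related I/O bounds for sparse matrices are proved in \cite{GJ} for semiring algorithms, which cannot subtract. Coded MapReduce \cite{LMA} and its version for graphs \cite{PRPA} do send sums, but their saving comes from charging once for a message that many machines receive. Two recent papers use cancellation to improve long-standing bounds for particular tasks: Alman and Vassilevska Williams \cite{AV} for the time to compute selected inner products, and Li, Li, and Liu \cite{LLL} for external-memory integer sorting. We know of no earlier algorithm that beats (\ref{uu-eq}) for arbitrary predicates.

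Several of our ingredients are known. Recovering an arbitrary function from the values of its polynomial extension along a line goes back to Beaver and Feigenbaum \cite{BF}. Related interpolation arguments underlie Lagrange coded computing \cite{LCC} and the algorithm with which Cook and Mertz \cite{CM} beat the pebbling bound for tree evaluation. Serving many requests with one sum is the idea of coded caching \cite{MN}, where dense Ruzsa--Szemer\'edi graphs \cite{AMS} have been used to keep the constructions of polynomial size \cite{STD}. We pack several results into one polynomial as in \cite{FY,FIKW}.

The difficulty here is that, for a nonlinear function, the unwanted terms of a sum cannot be evaluated elsewhere and subtracted afterward. We must make {\em all} the interpolation points on the line cheap to deliver. The templates defined next achieve this, and they are the main new ingredient.

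\section{A General Coded Algorithm}
\label{alg-sect}

\subsection{Templates}

\begin{example}
\label{grid-ex}
Let $d=2$, and arrange $\sigma^2$ edges in a square array. Consider an edge with endpoints $x$ and $y$. Let $u_1$, $u_2$, and $u_3$ be the sums of the $X$-endpoints of the other edges in its row, its column, and its cyclic diagonal. For distinct nonzero $\lambda_1,\lambda_2,\lambda_3$, put
$$
x(\lambda)=x+\lambda\,(u_1/\lambda_1+u_2/\lambda_2+u_3/\lambda_3).
$$
The three values $f(x(\lambda_h),y)$ determine $f(x,y)$. Now $x(\lambda_1)$ is the sum of the whole row plus a combination of inputs from outside the row. A reducer that already holds the outside inputs therefore needs only one more $X$-record to treat the entire row at $\lambda_1$. Columns at $\lambda_2$ and diagonals at $\lambda_3$ behave in the same way.
\end{example}

By itself the example saves nothing, since the outside inputs outnumber those in the row. We need many rows that share their outside inputs and also share their $Y$-inputs, and we need this in every direction at once.

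\begin{definition}
\label{template-def}
An {\em $(H,\sigma,R,\tau)$-template} is a nonempty simple bipartite graph, whose edges we call {\em slots}, with the following structure. For each {\em direction} $h\in[H]$, the slots are partitioned into {\em $h$-lines} of $\sigma$ slots each, and the $h$-lines are partitioned into {\em $h$-cells} of $R$ lines each. Let $\ell_h(e)$ be the $h$-line through slot $e$. The {\em neighbors} of an $h$-cell are the slots that lie in $\ell_{h'}(e)\setminus\{e\}$ for some slot $e$ of the cell and some $h'\ne h$. We require that
\begin{enumerate}
\item the slots of each cell have at most $\sigma$ distinct right endpoints, and
\item the neighbors of each cell have at most $\tau$ distinct left endpoints.
\end{enumerate}
\end{definition}

A cell has $\sigma R$ slots, so it has at least $R$ left endpoints of its own. The useful templates are those with $\tau$ much smaller than $R$. A template does not depend on the connection graph.

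\subsection{Algorithm D}

Fix a template with $H=2d$. Take $R$ copies of it that share their left nodes and have disjoint sets of right nodes. Let $\Omega$ be the set of all their slots. Lines and cells are taken within each copy.

Let $b$, $w$, and $k$ be positive integers, with $k$ a multiple of $d$. Give every slot $k$ {\em lanes}, divided into {\em packs} of $d$ consecutive lanes. A {\em placement} assigns a {\em block} of at most $b$ members of $X$ to each left node, and a {\em bundle} of at most $w$ members of $Y$ to each right node. It also puts distinct edges of the connection graph into some of the lanes, at most one per lane. An edge put into a slot must join that slot's block to its bundle.

Let $\xi_{e,t}\in\F^L$ be the $X$-endpoint of the edge in lane $t$ of slot $e$, or $0$ if the lane is empty. Choose distinct elements $\alpha_1,\dots,\alpha_d,\lambda_1,\dots,\lambda_H$ of $\F$. For $t\in[d]$, let $\psi_t$ be the polynomial of degree $d-1$ that is 1 at $\alpha_t$ and 0 at the other $\alpha$'s. Extend $\alpha_t$ and $\psi_t$ to all $t\in[k]$ with period $d$. Define
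\begin{equation}
\label{curve-eq}
\hat\xi_{e,t}(\lambda)=\xi_{e,t}+\sum_{h=1}^H\frac{\lambda-\alpha_t}{\lambda_h-\alpha_t}\sum_{e'\in\ell_h(e)\setminus\{e\}}\xi_{e',t}.
\end{equation}
If the lane holds edge $(i,j)$, put $g_{e,t}(\lambda)=f_{ij}(\hat\xi_{e,t}(\lambda),y_j)$. If it is empty, put $g_{e,t}=0$. For each pack of slot $e$, define
$$
\Phi(\lambda)=\sum_{t\text{ in the pack}}\psi_t(\lambda)\,g_{e,t}(\lambda).
$$
One {\em pass} of Algorithm D consists of the following three rounds.

\smallskip\noindent
{\small ENCODE}: There is one reducer for each direction $h$ and each $h$-line of the template. It receives the blocks at the left endpoints of that line. For each of the $R$ copies $\ell$ of the line and each $t\in[k]$, it emits the {\em line sum} $\sum_{e\in\ell}\xi_{e,t}$.

\smallskip\noindent
{\small EVALUATE}: There is one reducer for each direction $h$ and each $h$-cell of each copy. It receives the line sums of the cell's lines, the bundles of its slots, and the blocks of its {\em neighbors}. It emits $\Phi(\lambda_h)$ for every pack of every slot in the cell.

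\smallskip\noindent
{\small DECODE}: There is one reducer for each pack. It receives $\Phi(\lambda_1),\dots,\Phi(\lambda_H)$, interpolates $\Phi$, and outputs $\Phi(\alpha_t)$ for each nonempty lane $t$ of the pack.

\subsection{Analysis of Algorithm D}

\begin{lemma}
\label{correct-lemma}
Suppose $\sigma\le\tau$, $Rk\le q/2$, $\tau b\le q/2$, and $\sigma w\le q$. Then a pass has reducer size $q$ and computes the outputs of all the placed edges. It sends at most $3qH|\Omega|/(\sigma R)$ records and $2k|\Omega|$ symbols.
\end{lemma}

\begin{proof}
At $\lambda=\lambda_h$, the coefficient of the $h$th inner sum in (\ref{curve-eq}) is 1. Hence
$$
\hat\xi_{e,t}(\lambda_h)=\sum_{e'\in\ell_h(e)}\xi_{e',t}\;+\;\sum_{h'\ne h}\frac{\lambda_h-\alpha_t}{\lambda_{h'}-\alpha_t}\sum_{e'\in\ell_{h'}(e)\setminus\{e\}}\xi_{e',t}.
$$
The first term is a line sum of the $h$-cell containing $e$. Every nonzero $\xi_{e',t}$ in the second term belongs to the block of a neighbor of that cell. The evaluator also holds the bundle of $e$, so it can compute $g_{e,t}(\lambda_h)$, and therefore $\Phi(\lambda_h)$.

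Since $\hat\xi_{e,t}$ is affine in $\lambda$, the polynomial $g_{e,t}$ has degree at most $d$. So $\Phi$ has degree at most $2d-1$ and is determined by $H=2d$ values. If lane $t$ holds edge $(i,j)$, then $\hat\xi_{e,t}(\alpha_t)=x_i$, and $\Phi(\alpha_t)=g_{e,t}(\alpha_t)=f_{ij}(x_i,y_j)$.

An encoder receives at most $\sigma b\le q/2$ records. An evaluator receives at most $Rk+\tau b\le q$ records from the $X$ side and $\sigma w\le q$ from the $Y$ side. There are $H|\Omega|/(\sigma R)$ reducers of each of these two types. There are $k|\Omega|/d$ decoders, and each receives $2d\le 2k\le q$ symbols.
\end{proof}

Next we show that any graph with enough edges can fill a constant fraction of the lanes. For a graph with $m$ edges, put
$$
\theta=mq/n^2.
$$
This is the ratio of $m/n$ to $n/q$.

\begin{lemma}
\label{pass-lemma}
Suppose a $(2d,\sigma,R,\tau)$-template has at most $K$ nodes on each side, and
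\begin{equation}
\label{cond-eq}
\sigma\le\tau\le R\le\frac q{10d},\qquad KR\le\frac nq,\qquad \sigma\tau\le\theta R.
\end{equation}
Then some pass with reducer size $q$ computes the outputs of a nonempty set of edges, using $O(d/\sigma)$ records and $O(1)$ symbols per edge of that set.
\end{lemma}

\begin{proof}
We first choose the parameters. Let $k=d\lfloor q/(2dR)\rfloor$. Then $k\ge5$ and $q/(4R)\le k\le q/(2R)$. Write $\mu=mbw/(4n^2)$. For $b=\lfloor q/(2\tau)\rfloor$ and $w=\lfloor q/\sigma\rfloor$ we have
$$
\mu\ge\frac{mq^2}{32n^2\sigma\tau}=\frac{\theta q}{32\sigma\tau}\ge\frac q{32R}\ge\frac k{16}.
$$
For $b=w=1$ we have $\mu\le1/4\le k/18$. Starting from the former values, decrease $b$ or $w$ by 1 at a time, keeping both positive, until $\mu\le k/18$. A step at most halves $\mu$, so we end with
$$
k/36\le\mu\le k/18.
$$
The hypotheses of Lemma~\ref{correct-lemma} hold for these $b$, $w$, and $k$.

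Next we remove skew. By (\ref{cond-eq}), $\theta R\ge1$ and $qR\le n$, so $m\ge n$. Split each node of the connection graph into as few nodes of degree at most $\lceil m/n\rceil\le2m/n$ as possible, dividing its edges among them. This leaves at most $2n$ nodes on each side. Add isolated nodes to make exactly $2n$. A piece of a node stands for the same input as that node, and the added nodes stand for nothing.

Give the left nodes of the template uniformly random disjoint blocks of $b$ nodes each. Independently, give the right nodes of the $R$ copies uniformly random disjoint bundles of $w$ nodes each. There is room to do so, since $KRq\le n$. Say that an edge {\em falls in} a slot if it joins the slot's block to its bundle. Because the template is a simple graph, an edge falls in at most one slot.

A given edge falls in a given slot with probability $bw/(4n^2)$. Condition on this event. Another edge falls in the same slot with probability at most $w/(2n)$ if the two share their $X$-endpoint, at most $b/(2n)$ if they share their $Y$-endpoint, and at most $bw/(4n^2)$ if they are disjoint. The expected number of other edges in the slot is therefore at most
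$$
\frac{2m}n\cdot\frac{b+w}{2n}+\mu\le\frac{2mbw}{n^2}+\mu=9\mu\le\frac k2.
$$
By Markov's inequality, with conditional probability at least $1/2$ the slot has at most $k$ edges in all.

In each slot with at most $k$ edges, put those edges into the lanes. Leave the other slots empty. The expected number of edges placed is at least $|\Omega|\mu/2\ge k|\Omega|/72$, and we fix a choice that achieves this number. By Lemma~\ref{correct-lemma}, the cost per placed edge is at most $144$ symbols and at most $216qH/(\sigma Rk)\le864H/\sigma$ records.
\end{proof}

To solve a whole problem, we apply Lemma~\ref{pass-lemma}, delete the placed edges, and repeat. When too few edges remain for (\ref{cond-eq}), we give them to Algorithm~B. The placements depend only on the graph, so all the passes run side by side in the same three rounds.

\section{Upper Bounds on the Replication Rate}
\label{upper-sect}

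It remains to construct templates. Their size must be polynomial in the number of directions, since that number is $2L$ for an arbitrary predicate. Both constructions achieve this by naming the directions with the words of an error-correcting code, in the spirit of the designs of \cite{NW}.

\subsection{A Template Built from Swaps}

\begin{lemma}
\label{swap-lemma}
Let $H\ge2$, let $\sigma$ be a power of 2, and let $M$ be an integer with $H^2\sigma\le2^{M/23}$. There is an $(H,\sigma,3^M,H\sigma^23^{7M/8})$-template with $16^M$ nodes on each side.
\end{lemma}

\begin{proof}
Choose words $\omega_1,\dots,\omega_H\in\{0,1\}^M$ and a linear map $\Gamma:\F_2^{\log_2\sigma}\to\F_2^M$, all uniformly and independently. For $h\ne h'$ and $z\ne0$, the number of $c\in[M]$ with $\omega_h(c)\ne\omega_{h'}(c)$ and $(\Gamma z)_c=1$ is binomial with mean $M/4$. By the Chernoff bound, it is below $M/8$ with probability at most $\exp(-M/32)<2^{-M/23}$. There are fewer than $H^2\sigma$ triples $(h,h',z)$, so we can fix a choice for which all these numbers are at least $M/8$. In particular $\Gamma$ is injective, and its image $U$ has $\sigma$ elements.

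Call the members of $[M]\times\{0,1\}$ {\em positions}. On each side, the nodes are the strings that have one of four letters at each position. The slots are the pairs $(v,v')$ of strings that differ at every position. Let $I_h=\{(c,\omega_h(c)):c\in[M]\}$, and let $J_h$ be the other $M$ positions.

In direction $h$, let $u\in U$ act on a slot $(v,v')$ by exchanging the letters of $v$ and $v'$ at those positions $(c,\omega_h(c))$ with $u_c=1$. This is a free action of $U$, and its orbits are the $h$-lines. To specify an $h$-cell, fix $v'$ on $J_h$ and fix the orbit of the restriction of $(v,v')$ to $I_h$. At each position of $J_h$ there remain three choices for $v$. So the cell has $3^M$ lines, and it has at most $\sigma$ right endpoints.

A neighbor arises by applying some nonzero $u'\in U$, in some direction $h'\ne h$, to a slot of the cell. Fix $h'$, $u'$, and the restriction of that slot to $I_h$. There are at most $H\sigma^2$ ways to do so. The neighbor's left endpoint is then determined on $I_h$. By our choice of $\Gamma$ and the $\omega$'s, at least $M/8$ positions of $J_h$ are exchanged, and there the left endpoint takes the fixed letters of $v'$. Each remaining position has three possible letters. This gives at most $3^{7M/8}$ left endpoints for each of the $H\sigma^2$ choices.
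\end{proof}

\begin{theorem}
\label{swap-th}
Let $s=\min\{q,n/q\}$. Every some-pairs problem of degree $d$ has a three-round coded algorithm with reducer size $q$ that sends $O(m)$ symbols and has replication rate
$$
r=O\left(\frac{d^3}{s^{1/130}}\Bigl(\frac mn+\frac nq\Bigr)\right).
$$
\end{theorem}

\begin{proof}
If $s^{1/130}\le8d^3$, use Algorithm B. Otherwise let $H=2d$ and $M=\lfloor\log_{48}s\rfloor$. Since $23\log_248<130$, we have $2^{M/23}\ge s^{1/130}/2\ge H^2$. Let $\sigma$ be the largest power of 2 with $H^2\sigma\le2^{M/23}$. Then $\sigma=\Omega(s^{1/130}/d^2)$.

The template of Lemma~\ref{swap-lemma} has $KR=48^M\le n/q$ and $R=3^M\le\sqrt s\le q/(10d)$. Also $H\sigma^4\le2^{4M/23}\le3^{M/8}$, so $\sigma^2\tau\le R$. Thus (\ref{cond-eq}) holds as long as the remaining graph has $\theta\ge1/\sigma$. The passes use $O(dm/\sigma)$ records and $O(m)$ symbols in total. They leave fewer than $n^2/(q\sigma)$ edges, each of which costs Algorithm~B two records. Dividing by $2n$ gives the bound.
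\end{proof}

\subsection{A Template Built from Permutations}

Our saving over Algorithm B is about $\sigma/d$, and it is limited by the condition $\sigma\tau\le\theta R$. We now construct templates in which $\tau$ is not much larger than $H\sigma$. The key is to give a neighbor a left endpoint that does not depend on which slot of the cell we started from. We first arrange this exactly, in a structure of constant size.

Fix an integer $a\ge1$, and put
$$
\rho=2^a,\qquad p=\rho^a,\qquad G=(2\rho)^{a(a+1)}.
$$
Let $\K$ be the field with $p$ elements, which is unrelated to $\F$. Let $\Pi$ be the disjoint union of the {\em grid} $\Z_\rho^G$ and the set of triples $(i,g,u)$ with $i\in[G]$, $g\in\Z_\rho$, and $u\in\K\setminus\{0\}$. We also write $(i,g,0)$ for the grid point with $g$ in coordinate $i$ and 0 elsewhere. The {\em $i$th sheet} is $\{(i,g,u):g\in\Z_\rho,\ u\in\K\}$. Thus one sheet is attached along each axis of the grid, and the origin $o$ equals $(i,0,0)$ for every $i$.

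Define two families of permutations of $\Pi$.
\begin{itemize}
\item The {\em shift} $P_i^g$ adds $g$ to coordinate $i$ of every grid point, sends $(i,g',u')$ to $(i,g'+g,u')$ throughout the $i$th sheet, and fixes all other points. The two rules agree on the axis.
\item The {\em turn} $T_i^u$ sends $(i,g',u')$ to $(i,g',u'+u)$ throughout the $i$th sheet, and fixes all other points.
\end{itemize}
In a product of permutations, the rightmost factor is applied first.

\begin{claim}
\label{perm-claim}
\begin{enumerate}
\item[]
\item The shifts generate an abelian group $\mathcal P$ in which only the identity fixes $o$.
\item For each $i$, the map $(g,u)\mapsto P_i^gT_i^u$ is an injective homomorphism on the additive group $\Z_\rho\times\K$.
\item If $i'\ne i$ and $u'\ne0$, then $P_i^gT_i^uT_{i'}^{u'}(o)=(i',0,u')$ for all $g$ and $u$.
\end{enumerate}
\end{claim}

\begin{proof}
Every shift preserves the grid and preserves the off-grid part of each sheet. On the grid the shifts are translations, and on the off-grid part of sheet $i$ only the $P_i^g$ act. So the shifts commute. The product $\prod_iP_i^{g_i}$ sends $o$ to $(g_1,\dots,g_G)$, which proves (1).

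Both $P_i^g$ and $T_i^u$ preserve the $i$th sheet and act on it as translations, and $T_i^u$ is the identity off that sheet. So they commute. Their product sends $o$ to $(i,g,u)$, which proves (2).

Finally, $T_{i'}^{u'}(o)=(i',0,u')$ lies neither in the grid nor in the $i$th sheet, so $P_i^g$ and $T_i^u$ both fix it. This proves (3).
\end{proof}

We now take many independent coordinates. One code ensures that $u'\ne0$ in most coordinates, and another ensures that $i'\ne i$ in most coordinates.

\begin{lemma}
\label{perm-lemma}
There is a constant $C_0$, depending only on $a$, with the following property. Let $R=\rho^N$ and $S=p^z$, where $N$ and $z$ are positive integers and $S\le R$. Let $H\le R$. Then there is an $(H,\sigma,R,\tau)$-template with at most $R^{C_0}$ nodes on each side, where
$$
SR^{-1/a}\le\sigma\le S,\qquad \tau=HSR^{3/a}.
$$
\end{lemma}

\begin{proof}
Note that $2^N=R^{1/a}$ and $z\le N$.

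\smallskip\noindent{\em The code for lines.}
Let $W$ be the set of words in $\K^N$ with at least $z$ zero coordinates. Then $|W|\le2^Np^{N-z}$, and $W$ is closed under scalar multiplication. Let $U$ be a maximal subspace with $U\cap W=\{0\}$. By maximality $U+W=\K^N$, so $\sigma=|U|\ge p^z/2^N=SR^{-1/a}$. A word of $U$ is determined by any $z$ of its coordinates. Hence $\sigma\le S$, and for any set $Z$ of fewer than $z$ coordinates, at most $p^{z-|Z|}$ words of $U$ vanish on $Z$.

\smallskip\noindent{\em The code for directions.}
Let $\eta=1/(a(a+1))$. A word of $[G]^N$ agrees in at least $\eta N$ coordinates with at most $2^NG^{N-\eta N}$ words. A greedy choice therefore gives at least $G^{\eta N}/2^N=R$ words, any two of which agree in fewer than $\eta N$ coordinates. Take $H$ of them, $\omega_1,\dots,\omega_H$.

\smallskip\noindent{\em The template.}
The slots are the $N$-tuples $\pi=(\pi_1,\dots,\pi_N)$ of permutations of $\Pi$. The left endpoint of $\pi$ is $(\pi_1(o),\dots,\pi_N(o))$. Its right endpoint is the tuple of cosets $(\pi_1\mathcal P,\dots,\pi_N\mathcal P)$. By Claim~\ref{perm-claim}(1), the two endpoints determine $\pi$, so the graph is simple. There are $(|\Pi|!)^N=R^{C_0}$ slots, where $C_0=\log_\rho(|\Pi|!)$, and at most that many nodes on each side.

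The $h$-line and the $h$-cell through $\pi$ are, respectively,
$$
\Bigl\{\bigl(\pi_cT_{\omega_h(c)}^{u_c}\bigr)_{c\in[N]}:u\in U\Bigr\}
\quad\text{and}\quad
\Bigl\{\bigl(\pi_cP_{\omega_h(c)}^{g_c}T_{\omega_h(c)}^{u_c}\bigr)_{c\in[N]}:g\in\Z_\rho^N,\ u\in U\Bigr\}.
$$
By Claim~\ref{perm-claim}(2), these are the left cosets of two nested subgroups, of orders $\sigma$ and $\sigma R$. They therefore give the required partitions. Since $P_i^gT_i^u\mathcal P=T_i^u\mathcal P$, the right endpoint of a slot in the cell depends only on $u$. So the cell has at most $\sigma$ right endpoints.

\smallskip\noindent{\em Counting neighbors.}
Fix this cell, a direction $h'\ne h$, and a nonzero $u'\in U$. Let $Z$ be the set of zero coordinates of $u'$, so that $|Z|<z$. The neighbors obtained from $h'$ and $u'$ have left endpoints whose $c$th coordinate is
$$
\pi_c\,P_{\omega_h(c)}^{g_c}\,T_{\omega_h(c)}^{u_c}\,T_{\omega_{h'}(c)}^{u'_c}(o).
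$$
If $c\notin Z$ and $\omega_h(c)\ne\omega_{h'}(c)$, then by Claim~\ref{perm-claim}(3) this value does not depend on $g$ or $u$. There are at most $|Z|+\eta N$ other coordinates. Each takes at most $\rho p$ values, one for each pair $(g_c,u_c)$. Summing over $h'$ and $u'$, the number of left endpoints of neighbors is at most
$$
H\sum_{Z\subseteq[N],\ |Z|<z}p^{z-|Z|}(\rho p)^{|Z|+\eta N}\;\le\;H\,p^z\cdot2^N\cdot\rho^z\cdot(\rho p)^{\eta N}.
$$
Here $2^N=R^{1/a}$, $\rho^z=S^{1/a}\le R^{1/a}$, and $(\rho p)^{\eta N}=\rho^{N/a}=R^{1/a}$. The total is at most $HSR^{3/a}$.
\end{proof}

\subsection{The Main Bound}

\begin{theorem}
\label{main-th}
For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $s=\min\{q,(n/q)^{1/C}\}$. Every some-pairs problem of degree $d$ has a three-round coded algorithm with reducer size $q$ that sends $O(m)$ symbols and has replication rate
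$$
r=O\left(d^2s^{\varepsilon}\sqrt{\frac m{qs}}\right),
$$
where the implied constant depends only on $\varepsilon$. In particular, if $n\ge q^{C+1}$, then $r=O(d^2q^\varepsilon\sqrt m/q)$.
\end{theorem}

\begin{proof}
Take $a=\lceil3/\varepsilon\rceil$ and $C=C_0+1$. The better of Algorithms A and B has rate at most $2\sqrt{m/q}$. This proves the theorem if $d^4>s$ or if $s$ is below any constant depending on $a$. Assume neither is the case.

Let $R$ be the largest power of $\rho$ that is at most $s/(10d)$. Then $R=\Theta(s/d)$ and $H=2d\le R$. Put $V=HR^{3/a}$. We shall prove
\begin{equation}
\label{goal-eq}
r=O\left(dR^{1/a}\sqrt{\frac{Vm}{qR}}\right).
\end{equation}
The right side is $O\bigl(d^2s^{5/(2a)}\sqrt{m/(qs)}\bigr)$, so the theorem follows.

\subsubsection*{Case 1: $\theta>R/V$.}
Use Algorithm A. Its rate is at most $2n/q=2\sqrt{m/(q\theta)}\le2\sqrt{Vm/(qR)}$.

\subsubsection*{Case 2: $\theta\le R/V$.}
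Suppose $m'>0$ edges remain, and let $\theta'=m'q/n^2\le\theta$.

If $\theta'R\ge Vp^2$, let $S$ be the largest power of $p$ with $VS^2\le\theta'R$, and put $\tau=VS$. Then $\tau^2\le V\theta'R\le R^2$, so $p\le S\le\tau\le R$ and Lemma~\ref{perm-lemma} applies. Its template has
$$
\sigma\le\tau\le R\le\frac q{10d},\qquad KR\le R^C\le\frac nq,\qquad \sigma\tau\le VS^2\le\theta'R.
$$
These are the conditions (\ref{cond-eq}). Moreover, $\sigma\ge p^{-1}R^{-1/a}\sqrt{\theta'R/V}$. By Lemma~\ref{pass-lemma}, some pass removes a nonempty set of edges, at a cost per edge of $O(1)$ symbols and
\begin{equation}
\label{charge-eq}
O\left(dR^{1/a}\sqrt{\frac V{\theta'R}}\right)=O\left(dR^{1/a}\,n\sqrt{\frac V{qR}}\cdot\frac1{\sqrt{m'}}\right)
\end{equation}
records.

If instead $\theta'R<Vp^2$, give all the remaining edges to Algorithm B. Its cost of two records per edge is then also within (\ref{charge-eq}).

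Number the edges $1,\dots,m$ in the reverse order of their removal. Edge $j$ is removed at a step with $m'\ge j$. Since $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, summing (\ref{charge-eq}) and dividing by $2n$ gives (\ref{goal-eq}).
\end{proof}

\section{An Application to Theta-Joins}
\label{join-sect}

The $O(m)$ symbols in Theorems~\ref{swap-th} and~\ref{main-th} are proportional to the number of outputs. They can be avoided when only totals are wanted.

\begin{lemma}
\label{sum-lemma}
Suppose we want only the sum $\sum_if_{ij}(x_i,y_j)$ over the edges at each $y_j$. Then the replication rates $r$ of Theorems~\ref{swap-th} and~\ref{main-th} can be achieved with $O(nr)$ symbols, in $O(\log n/\log q)$ rounds.
\end{lemma}

\begin{proof}
By interpolation, $g_{e,t}(\alpha_t)$ is a fixed linear combination of $g_{e,t}(\lambda_1),\dots,g_{e,t}(\lambda_H)$. Each evaluator multiplies its values by the appropriate coefficients and emits one partial sum for each $y_j$ that has an edge in its cell. The reducers of Algorithms A and B likewise emit one partial sum per $y_j$, each edge being counted at one reducer. There are at most $2nr$ partial sums, and at most $Hn$ for any one $y_j$. Passes are used only when $H\le q$, so each $y_j$ has at most $n^2$ partial sums. Add them in trees of fan-in $q$.
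\end{proof}

A sum of bit strings, taken over $\F$, is longer than a bit string. The next statement charges for this, both in the reducer size and in the communication. Say that an edge is a {\em match} if its endpoints satisfy the predicate.

\begin{corollary}
\label{join-corr}
Fix $0<\gamma<1$, and let $c=\min\{\gamma,1-\gamma\}/700$. Let $n$ be large, $q=\lceil n^\gamma\rceil$, $m=\Theta(n^2/q)$, and $2\le L\le n^c$. Take any connection graph with $m$ edges and any predicate on pairs of $L$-bit strings. With reducers that receive at most $2qL$ bits each:
\begin{enumerate}
\item The predicate can be evaluated on all $m$ edges in three rounds, with $O(m\log L)$ bits of communication in total.
\item The number of matches at every $y_j$ can be found in $O(1/\gamma)$ rounds, with $O(m/n^c)$ bits in total. Within the same bounds, the matches can be listed for every $y_j$ that has at most $L$ of them.
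\end{enumerate}
\end{corollary}

\begin{proof}
Use the polynomial $f$ of Example~\ref{predicate-ex}, so $d=L$. For (1), take a prime field of size between $3L$ and $6L$. For (2), take a prime field of size between $n+1$ and $2n$. In both cases a symbol has $\kappa=O(\log n)$ bits, and a record has at most $L\kappa$ bits. Apply Theorem~\ref{swap-th} with reducer size $\lfloor q/\kappa\rfloor$, which respects the limit of $2qL$ bits. As $\min\{\gamma,1-\gamma\}=700c$, the records account for
$$
2nrL\kappa=O\bigl(mL^4n^{-700c/130}\log^3n\bigr)=O(m/n^c)
$$
bits, because $700/130>5$. In (1), the symbols add $O(m\log L)$ bits.

For (2), apply Lemma~\ref{sum-lemma} to the $L+1$ functions $f_{ij}=i^uf$, for $u=0,\dots,L$. The same records serve all of them, and the symbols add $O(nrL\kappa)$ bits. The sum for $u=0$ is the number of matches at $y_j$. The others are the first $L$ power sums of the indices of its matches. The characteristic exceeds $n$, so if there are at most $L$ matches, Newton's identities give the polynomial whose roots are those indices.
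\end{proof}

For the same $q$ and $m$, the bound (\ref{uu-eq}) says that mapping schemas need $\Omega(mL/\log n)$ bits on a worst-case graph. Part (1) is a polynomial improvement when $L$ is a power of $n$ in the allowed range. Part (2) is a polynomial improvement for every allowed $L$.

\section{A Lower Bound on Linear Schemas}
\label{lower-sect}

The sums that Algorithm D sends depend on $d$, but not on $L$ or on the particular functions. We now bound what any method of this kind can save. Identify a linear combination of the $x_i$ with its coefficient vector in $\F^n$, so that $x_i$ itself is the unit vector $\mathbf 1_i$.

\begin{definition}
A {\em linear schema for degree $d$} is a list of pairs $(S_k,T_k)$, where $S_k$ is a subspace of $\F^n$ of dimension at most $q$, and $T_k$ is a set of at most $q$ members of $Y$. For every edge $(i,j)$, each polynomial of degree at most $d$ that vanishes on all the $S_k$ with $y_j\in T_k$ must vanish at $\mathbf 1_i$. The {\em rate} of the schema is $\sum_k(\dim S_k+|T_k|)/(2n)$.
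\end{definition}

The evaluators of our algorithms, together with any reducers of Algorithms A and B, form a linear schema. To see this, take $L=n$ and $x_i=\mathbf 1_i$, and let $f_{ij}$ be the polynomial in question. Every value computed for edge $(i,j)$ is then 0, and so is the output interpolated from them.

\begin{theorem}
\label{lower-th}
Suppose every $y_j$ has at most $\Delta$ edges, and there is a linear schema for degree $d$ with rate $r$. Then $r\ge m/(2nq)$. Moreover, there is an ordinary mapping schema with reducer size $q$ and rate at most $(1+2\Delta/d)\,r$.
\end{theorem}

\begin{proof}
Let $r_j$ be the number of $k$ with $y_j\in T_k$. Applying the definition to linear forms shows that these $r_j$ subspaces together span $\mathbf 1_i$ for every edge $(i,j)$. So $y_j$ has at most $qr_j$ edges, and $m\le q\sum_jr_j\le2nqr$.

Suppose $r_j\le d$ and $(i,j)$ is an edge. Then one of the $r_j$ subspaces contains $\mathbf 1_i$. Otherwise, choose for each subspace a linear form that vanishes on it but not at $\mathbf 1_i$. The product of these forms would violate the definition.

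Now make a reducer for each $k$, and give it $T_k$ and the $x_i$ with $\mathbf 1_i\in S_k$. There are at most $\dim S_k$ such $x_i$. These reducers cover all edges at those $y_j$ with $r_j\le d$. Use Algorithm B for each other $y_j$, at a cost of at most $2\Delta\le2\Delta r_j/d$ records. Summing over $j$ gives the bound.
\end{proof}

Thus, once $d\ge\Delta$, linear schemas save at most a factor of 3 over mapping schemas.

\section{Conclusions}

The bound of \cite{UU} is nearly tight for algorithms that bring the two inputs of each output together. We have shown that it can be beaten by a polynomial factor once reducers may receive sums, even when neither the graph nor the predicate has any structure. The saving requires a density in a suitable range and a degree that is small compared with both $q$ and $n/q$. For an arbitrary predicate, the latter means short inputs.

Two questions remain. For constant $d\ge2$ and $n$ a large power of $q$, our rate of about $\sqrt m/q$ is the geometric mean of the rate of Algorithm A and the lower bound of Theorem~\ref{lower-th}, up to constants. We do not know whether it is optimal. Nor do we know whether a coding method outside the scope of Theorem~\ref{lower-th} can help for arbitrary predicates on long inputs.

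\end{document}
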